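# Bayesian Bandits, Index Policies, and a Faster Rate for Computational Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-horizon multi-armed bandit problem with independent priors, and measure a policy by its per-step loss against the Bayesian optimum. Goel, Guha, and Munagala showed that this *computational regret* can be made $O(\log\log T/\log T)$ for any number of arms, provided the priors on the mean rewards have non-decreasing hazard rate. Under the same condition, we give an index policy with computational regret $O(\log\log T/\log^2 T)$. For Bernoulli rewards, or any fixed finite set of rewards, all the indices of an arm are computed with polylogarithmically many operations.

The new bound is optimal among index policies, including the $\log\log T$ factor. We also show that, under the randomized Exponential Time Hypothesis, no polynomial-time policy does better than a fixed inverse power of $\log T$.

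## 1 Introduction

In the multi-armed bandit problem, a player makes $T$ successive choices among $n$ arms. Arm $i$ pays independent rewards from an unknown distribution $D_i$ on $[0,1]$ with mean $p_i$. In the Bayesian version, the $D_i$ are drawn independently from known priors. A policy can be compared with two benchmarks.

**Informational regret:** The benchmark knows the $D_i$. This regret vanishes when $n$ is small relative to $T$ [1], or when the arms share a fixed, sufficiently regular prior [2]. In general it need not vanish, because there may be no time to find the best arm.

**Computational regret:** The benchmark is the best policy that knows only the priors. The dynamic program for that policy has exponential size, and the question is how closely a tractable policy can approach it.

Goel, Guha, and Munagala [5] introduced the second measure. They obtained computational regret $O(\log\log T/\log T)$ for every $n$ when the law $Q_i$ of each $p_i$ has non-decreasing hazard rate (IHR). We know of no later improvement. For general priors, Guha and Munagala [7] give a $(2+\epsilon)$-approximation to the optimal reward, and Guha [6] recently improved the constant factors for the related budgeted learning problem. Such guarantees do not imply vanishing regret.

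**Index policies.** An *index policy* gives each arm a number determined by $T$, the arm's prior, and the arm's own observed rewards. It plays the arm with the largest number, breaking ties toward the smallest label. The Gittins policy [4], with any discount factor depending on $T$, is an example.

The analysis in [5] compares a quantile index with a benchmark that learns the means of the relevant arms for free. Its Appendix C gives evidence that a better rate requires a different benchmark. This leaves two questions. How close to the optimum can an index policy come, and how much more can an arbitrary efficient policy gain?

### 1.1 Our Results

**Upper bound:** Our main theorem improves Theorem 1.1 of [5] by a factor of $\log T$.

**Theorem 1.1** (Proved in Section 3). *If every $Q_i$ is IHR, the index policy of Figure 1 has computational regret*
$$O\!\left(\frac{\log\log T}{\log^2 T}\right).$$
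*The constant is absolute. The number of arms is arbitrary, and the priors may differ between arms and depend on $T$.*

The proof needs the hazard rate condition only on the top $T^{-1/6}$ fraction of each prior.

**Corollary 1.2.** *Suppose also that the rewards lie in a fixed finite set and that the single-arm posterior transition probabilities are given. Then the policy uses $n\operatorname{polylog}T$ arithmetic operations of preprocessing and $O(\log n)$ operations per play.*

For general rewards the regret bound still holds, but an efficient implementation must solve a single-arm stopping problem of polylogarithmic depth. The policy of [5] needs only quantiles of the $Q_i$. This difference is unavoidable: a policy that is told only the $Q_i$ has worst-case regret $\Omega(1/\log T)$ (Theorem 4.1).

**Lower bounds:** Theorem 1.1 gives the exact order for index policies.

**Theorem 1.3** (Proved in Appendix B). *For every index policy and every large $T$, there are IHR priors on which the policy has computational regret $\Omega(\log\log T/\log^2T)$.*

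Other efficient policies can at best improve the power of the logarithm.

**Theorem 1.4** (Proved in Section 4). *Consider randomized policies that receive explicit formulas for IHR priors and run in time polynomial in $T$ and the input length. None has computational regret $O(T^{-c})$ for a constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None has computational regret $O(1/\log^{58}T)$, unless the randomized Exponential Time Hypothesis fails.*

We have not optimized the exponent 58, and the best exponent for general efficient policies remains open.

---

**Trial-and-Adoption Policy**

Let $\varepsilon=1/\log^2T$ and $m=\lceil\log^7T\rceil$. Let $\mu_j$ be an arm's posterior mean after $j$ plays.

*Single-arm game at price $z$.* Stage $j<m$ is a **trial**: it pays $\mu_j-\varepsilon-z$ and reveals one reward. Stage $m$ is **adoption**: it pays $T(\mu_m-z)$ and ends the game. The player may quit before any stage.

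1. After $j\le m$ plays of an arm, its index $\gamma_j$ is the price at which entering stage $j$ and continuing optimally has expected payoff zero.
2. After $m$ plays, the index stays frozen at $\gamma_m=\mu_m$.
3. At each step, play the arm of largest index, breaking ties toward the smallest label.

**Figure 1:** The policy.

---

**The policy and its connection to earlier indices:** The index is a Gittins index for a truncated process with a terminal payoff. Indices of this kind appear in the search problems of Weitzman [12] and of Dumitriu, Tetali, and Winkler [3]. Our upper bound on the optimum uses Weber's prevailing charges [11]; see also the amortization of Kleinberg, Waggoner, and Weyl [10]. Truncating exploration at a small depth is used in [5, 6].

What is new is the control of the loss caused by the finite horizon. We bound this loss by the product of the search time and a surplus of the adopted arm. We then use the hazard rate condition twice, once for each factor.

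## 2 Preliminaries

For a policy $\mathcal P$, let $V(\mathcal P)$ be its expected total reward and $N_i$ its number of plays of arm $i$. If $\mathcal P^*$ is the Bayesian optimal policy, the computational regret of $\mathcal P$ is $(V(\mathcal P^*)-V(\mathcal P))/T$.

We draw all reward sequences in advance. Once the other arms and the policy's random bits are fixed, $N_i$ is a stopping time for the rewards of arm $i$.

Logarithms are natural, $T$ exceeds a suitable absolute constant, and
$$L=\log T,\qquad \varepsilon=L^{-2},\qquad \theta=L^{-3},\qquad m=\lceil L^7\rceil .$$
We drop the subscript $i$ when discussing one arm, and write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Condition 2.1 (IHR in the upper tail).** Let $F(x)=\Pr[p\ge x]$ and $x_0=\sup\{x:F(x)\ge T^{-1/6}\}$. We require $\log F$ to be concave on $[x_0,\infty)$, where the value $-\infty$ is allowed.

Every IHR prior satisfies this condition, since IHR means that $\log F$ is concave everywhere. Note that $F(x_0)\ge T^{-1/6}\ge\Pr[p>x_0]$.

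**Lemma 2.1 (Hoeffding's inequality).** *Let $\bar X_j$ be the average of an arm's first $j$ rewards. Given $D$, each of the events $\bar X_j\ge p+x$ and $\bar X_j\le p-x$ has probability at most $e^{-2jx^2}$ for $x>0$. In particular,*
$$\Pr\big[\,|\bar X_m-p|\ge\theta \;\big|\; D\,\big]\le 2/T^2. \tag{1}$$

**The index.** Let $\mathcal F_j$ be generated by the arm's first $j$ rewards, so that $\mu_j=\mathbb E[p\mid\mathcal F_j]$. The value $W_j(z)$ of entering stage $j$ at price $z$ satisfies
$$W_m(z)=T(\mu_m-z),\qquad W_j(z)=\mu_j-\varepsilon-z+\mathbb E[W_{j+1}(z)^+\mid\mathcal F_j].$$
By induction, $W_j$ is continuous and strictly decreasing, with $W_j(-\varepsilon)\ge0\ge W_j(1)$. Its root is $\gamma_j\in[-\varepsilon,1]$. Define the *charges*, the *final charge*, and the *surplus* by
$$\Gamma_j=\min_{l\le \min(j,m)}\gamma_l\quad(j\ge0),\qquad \kappa=\Gamma_m,\qquad Y=\mu_m-\kappa\in[0,2].$$

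A *threshold rule at price $z$* continues as long as $\gamma_j\ge z$, or, in its strict form, as long as $\gamma_j>z$. It adopts exactly when $\kappa\ge z$, respectively $\kappa>z$. Both forms are optimal in the game at price $z$.

The following is Weber's fair-charge identity in our setting.

**Lemma 2.2.** *Let $U_j=W_j(\Gamma_j)$. Then $U_j\ge0$, $U_0=0$, $U_m=TY$, and*
$$U_j+\sum_{l<j}(\mu_l-\varepsilon-\Gamma_l),\qquad 0\le j\le m,$$
*is a martingale. In particular, $\mathbb E[Y]\le 2m/T$.*

*Proof.* The first three claims follow from the definitions. If $\gamma_{j+1}\ge\Gamma_j$, then $\Gamma_{j+1}=\Gamma_j$ and $W_{j+1}(\Gamma_j)^+=U_{j+1}$. Otherwise both sides of the last equation are zero. Hence $U_j=\mu_j-\varepsilon-\Gamma_j+\mathbb E[U_{j+1}\mid\mathcal F_j]$. Finally, $T\,\mathbb E[Y]=\mathbb E\sum_{l<m}(\Gamma_l+\varepsilon-\mu_l)\le2m$. ∎

## 3 Computational Regret: The Upper Bound for IHR Priors

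### 3.1 Properties of IHR Priors

Our main lemma bounds both the time spent on an arm and its surplus in terms of the probability of adopting it. It is the only place where Condition 2.1 is used.

**Lemma 3.1.** *There are numbers $A=O(T\log L/L)$ and $B=O(1/L)$, depending only on $T$, with the following property. Apply any threshold rule to an arm satisfying Condition 2.1. Let $N$ be the number of trials, $\mathcal A$ the event of adoption, and $q=\Pr[\mathcal A]$. Then*
$$\mathbb E[N]\le Aq,\qquad \mathbb E[Y;\mathcal A]\le Bq .$$

*Proof.* If the rule quits at once, there is nothing to prove. If $q\ge T^{-1/2}$, the claims follow from $N\le m$ and $\mathbb E[Y]\le 2m/T$. So assume $N\ge1$ and $q<T^{-1/2}$. The price then satisfies $-\varepsilon\le z\le1$, and each trial pays between $-2$ and $1$.

Put $G=\mathbb E[p-z;\mathcal A]$. By optimality of the rule and the tower property,
$$0\le W_0(z)=TG-\mathbb E[N(z+\varepsilon-p)]. \tag{2}$$
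Since $\kappa\ge z$ on $\mathcal A$, we also have $\mathbb E[Y;\mathcal A]\le G$.

*Step 1: The price lies in the tail.* Consider the *plain test*, which makes all $m$ trials and adopts if $\bar X_m\ge z+\theta$. By (1), it adopts with probability at least $1/2$ when $p\ge z+2\theta$, and at most $2/T^2$ when $p<z$. Its payoff is at most that of the threshold rule, so
$$T\theta F(z+2\theta)-2m-1\le W_0(z)\le m+2\sqrt T .$$
Thus $F(z+2\theta)\le T^{-1/3}$, and $x_0<z+2\theta$. Define
$$\Delta=z+\varepsilon-x_0\in[\varepsilon/2,\,2],\qquad \sigma=6\Delta/L\ge3\theta,\qquad f=F(z+\sigma).$$
The function $\log F$ falls by at least $L/6$ on $[x_0,z+2\theta]$, an interval of length at most $\Delta$. Concavity gives
$$F(z+\sigma+x)\le fe^{-x/\sigma}\qquad(x\ge0). \tag{3}$$

*Step 2: Trials are costly.* We have $z+\varepsilon-p\ge\Delta-\mathbf 1_{p>x_0}$, and therefore
$$\mathbb E[N(z+\varepsilon-p)]\ge\Delta\,\mathbb E[N]-mT^{-1/6}\ge\tfrac\Delta2\,\mathbb E[N].$$
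Together with (2), this gives
$$TG\ge\tfrac\Delta2\,\mathbb E[N]\ge\tfrac\Delta2 . \tag{4}$$
In particular $q>0$. Let $r=\max(1,f/q)$ and $x=\sigma\log r$. By (3),
$$G\le q(\sigma+x)+\mathbb E[(p-z-\sigma-x)^+]\le q\sigma(2+\log r). \tag{5}$$
It remains to bound $r$, which measures how much of the tail the rule fails to discover.

*Step 3: A cheaper test.* Let $J=\lceil400/\Delta^4\rceil$. Modify the plain test so that it quits as soon as $\bar X_j<z-\Delta/4$ for some $j\ge J$. We have
$$\sum_{j\ge J}e^{-j\Delta^2/8}\le\frac{8}{J\Delta^2}\Big(1+\frac8{\Delta^2}\Big)\le\frac14 .$$
By Lemma 2.1, the new test adopts with probability at least $3/4-2/T^2\ge1/2$ when $p\ge z+\sigma$. It still adopts with probability at most $2/T^2$ when $p<z$.

Its expected number of trials is at most $J+1$. Indeed, if $\Delta\le2\varepsilon$, then $J\ge m$. Otherwise $x_0\le z-\Delta/2$, so an arm with $p\le x_0$ survives trial $j\ge J$ with probability at most $e^{-j\Delta^2/8}$. The expectation is then at most $J+1/4+mT^{-1/6}$.

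Comparing this test with the threshold rule gives
$$TG\ge W_0(z)\ge T\sigma f/2-2J-3 .$$
By (4), $2J+3=O(\Delta^{-5})\,TG$, and hence $\sigma f=O(\Delta^{-5})\,G$. Now (5) and the inequality $2+\log r\le2\sqrt r$ give $f/q=O(\Delta^{-5}\sqrt r)$. Thus $r=O(\Delta^{-10})$, and (5) becomes
$$G=O\!\left(\frac{q\,\Delta\log(4/\Delta)}{L}\right).$$

The function $\Delta\log(4/\Delta)$ is bounded on $(0,2]$, so $\mathbb E[Y;\mathcal A]\le G=O(q/L)$. By (4) and $\Delta\ge\varepsilon/2$, we also get $\mathbb E[N]\le2TG/\Delta=O(qT\log L/L)$. ∎

### 3.2 Analysis

We first show that little is lost by freezing each posterior mean after $m$ plays. Define
$$\widetilde V(\mathcal P)=\mathbb E\sum_i\sum_{j<N_i}\mu_{i,\min(j,m)} .$$

**Lemma 3.2.** *Every policy satisfies $|V(\mathcal P)-\widetilde V(\mathcal P)|\le2\theta T+4$.*

*Proof.* The first $m$ plays of each arm contribute equally to the two values. So the difference is at most $\mathbb E\sum_i(N_i-m)^+|p_i-\mu_{i,m}|$.

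By (1), $\mathbb E[(|p-\bar X_m|-\theta)^+]\le2/T^2$. Conditional Jensen's inequality gives the same bound with $\mu_m$ in place of $p$. Hence $\xi_i=(|p_i-\mu_{i,m}|-2\theta)^+$ has mean at most $4/T^2$.

The event $N_i\ge1$ is independent of $\xi_i$, and $\sum_i\Pr[N_i\ge1]\le T$. The difference is therefore at most $2\theta T+T\sum_i\Pr[N_i\ge1]\,\mathbb E[\xi_i]\le2\theta T+4$. ∎

Let $\mathcal P^\circ$ be the policy of Figure 1. If allowed to run past the horizon, it eventually selects an arm that has already been played $m$ times, and then plays that arm forever. Call this the *adopted arm* $i^*$, and let $\tau$ be the total number of earlier plays. In all comparisons between arms below, ties favor the smaller label.

**Lemma 3.3.** *Every policy satisfies $\widetilde V(\mathcal P)-\widetilde V(\mathcal P^\circ)\le\varepsilon T+m+\mathbb E[\tau Y_{i^*}]$.*

*Proof.* Let $N_i'=\min(N_i,m)$. Stopping the martingale of Lemma 2.2 at $N_i'$ gives
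$$\widetilde V(\mathcal P)=\mathbb E\sum_i\sum_{j<N_i}\Gamma_{i,j}+\varepsilon\,\mathbb E\sum_iN_i'-\mathbb E[R], \tag{6}$$
where
$$R=\sum_i\big(U_{i,N_i'}-(N_i-m)^+Y_i\big).$$
The middle term of (6) lies in $[0,\varepsilon T]$. Also $R\ge0$, because $U_{i,j}\ge0$, $U_{i,m}=TY_i$, and $N_i\le T$.

*The policy $\mathcal P^\circ$ maximizes the first term.* While it stays on one arm, the other indices do not change. It leaves only when the arm's index falls below every value at which the arm was chosen during that stay. By induction, every arm other than the one last played has its index equal to its current charge.

It follows that the charge of the chosen arm is one of the index values at which it was chosen during the current stay. So $\mathcal P^\circ$ always plays the arm with the largest current charge. Each arm's charges are non-increasing, so on every outcome $\mathcal P^\circ$ collects the $T$ largest charges. It also follows that $i^*$ is the arm with the largest $\kappa_i$.

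*Bounding $R$ under $\mathcal P^\circ$.* Only the arm $i$ played at time $T$ can contribute to $R$. If $\tau<T$, then $i=i^*$ and $R=TY_i-(T-\tau)Y_i=\tau Y_{i^*}$.

If $\tau\ge T$, then $j=N_i\le m$ and $R=U_{i,j}$. Evaluating $W_{i,j}(\Gamma_{i,j})$ with the threshold rule gives
$$U_{i,j}\le m+T\,\mathbb E\big[Y_i\mathbf 1_{\kappa_i=\Gamma_{i,j}}\mid\mathcal H\big],$$
where $\mathcal H$ is the history of the first $T$ plays. Here we used the independence of the arms. If $U_{i,j}>0$, then $\Gamma_{i,j}=\Gamma_{i,j-1}$ is still the largest current charge, so $\kappa_i=\Gamma_{i,j}$ implies $i=i^*$. Thus $R\le m+T\,\mathbb E[Y_{i^*}\mid\mathcal H]$.

The event $\tau\ge T$ is determined by $\mathcal H$. Combining the two cases gives $\mathbb E[R]\le m+\mathbb E[\tau Y_{i^*}]$. ∎

The search time and the surplus are dependent. We separate them by passing from the best arm to the runner-up.

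**Lemma 3.4.** *Under Condition 2.1, $\mathbb E[\tau Y_{i^*}]\le2m+2AB$.*

*Proof.* Rank the arms by their final charges. For $j\ne i$, let $\mathcal A_{ji}$ be the event that $j$ outranks $i$. Let $N_{ji}$ be the number of $l<m$ for which $\Gamma_{j,l}$ beats $\kappa_i$. If $i=i^*$, then $\tau\le m+\sum_{j\ne i}N_{ji}$.

Condition on the rewards of arm $i$. The pairs $(N_{ji},\mathcal A_{ji})$ are then independent over $j$. Each is the trial count and adoption event of a threshold rule at price $\kappa_i$. Drop the requirement that $j$ itself rank below $i$, and apply the first bound of Lemma 3.1:
$$
\begin{aligned}
\mathbb E[(\tau-m)Y_{i^*}]
&\le\sum_i\sum_{j\ne i}\mathbb E\Big[Y_iN_{ji}\prod_{k\ne i,j}\mathbf 1_{\mathcal A_{ki}^c}\Big]\\
&\le A\sum_i\sum_{j\ne i}\mathbb E\Big[Y_i\mathbf 1_{\mathcal A_{ji}}\prod_{k\ne i,j}\mathbf 1_{\mathcal A_{ki}^c}\Big]
=A\sum_i\mathbb E[Y_i;\ i\text{ ranks second}].
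\end{aligned}
$$

Let $E_i$ be the event that $i$ ranks first or second. Given the other arms, $E_i$ is the adoption event of a threshold rule for arm $i$ (at price $-1$ if $n\le2$). The second bound of Lemma 3.1 gives
$$\sum_i\mathbb E[Y_i;E_i]\le B\sum_i\Pr[E_i]\le2B.$$
Finally, $mY_{i^*}\le2m$. ∎

*Proof of Theorem 1.1.* By Lemmas 3.2–3.4,
$$\frac{V(\mathcal P^*)-V(\mathcal P^\circ)}T\le\varepsilon+4\theta+\frac{3m+8}T+\frac{2AB}T=O\!\left(\frac{\log L}{L^2}\right).\qquad∎$$

### 3.3 Computing the Index

Suppose an arm has $S$ posterior states within its first $m$ plays. At each state, $W(z)$ is piecewise linear, and its breakpoints are indices of later states. Backward induction therefore finds all these functions and their roots in $\operatorname{poly}(S)$ arithmetic operations.

If the rewards take $r$ values, their counts determine the posterior, so $S\le(m+1)^r$. Keeping the arms in a heap proves Corollary 1.2. For Bernoulli rewards, the first $m+1$ moments of $Q_i$ determine all the required data.

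## 4 Lower Bounds for IHR Priors

Theorem 1.3 restricts the form of a policy. The next two theorems restrict its information and its running time. Their proofs are in Appendix C.

**Theorem 4.1.** *Suppose a policy is told $T$ and the laws $Q_i$, but nothing else about the priors. On some instance with IHR priors, it has computational regret $\Omega(1/\log T)$.*

Minimum Feedback Arc Set asks for an ordering of the vertices of a digraph with the fewest backward arcs.

**Theorem 4.2.** *Given a digraph on $k$ vertices and a sufficiently large $T\ge k^{40}$, one can construct in time $\operatorname{poly}(T)$ an IHR instance with the following property. Suppose a policy has computational regret at most $k^{-36}L^{-17}$ on it. Then one simulated run of the policy, with $\operatorname{poly}(T)$ further work, finds an optimal ordering with probability at least $1/3$.*

*Proof of Theorem 1.4.* Minimum Feedback Arc Set is NP-hard, by a reduction from Vertex Cover that doubles the number of vertices [9]. Taking $T$ to be a large enough power of $k$ in Theorem 4.2 proves the first claim.

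The randomized Exponential Time Hypothesis excludes randomized $2^{o(N)}$-time algorithms for 3-SAT with $N$ variables. By [8], it also excludes them for Vertex Cover on $N$ vertices, and hence for Minimum Feedback Arc Set. Take $T=\lceil\exp(k^{0.9})\rceil$, so that $k^{-36}L^{-17}\ge L^{-57}$. A polynomial-time policy with regret $O(L^{-58})$ would then give an algorithm with running time $2^{O(k^{0.9})}$. ∎

## A Screening Instances

Put $v=1/2$. A *screening instance* has one safe arm and $n\le T$ risky arms. The safe arm is Bernoulli, with mean uniform on $[v-1/T,v]$. Risky arm $i$ is a *success* with probability $\pi_i$, in which case all its rewards equal $p_i\in[v,1)$. Otherwise it is a *failure*, with Bernoulli$(p_i)$ rewards. One play reveals which case holds.

Let $y_i=p_i-v$ for a success and $y_i=0$ for a failure. For $y\ge0$, define
$$e_i=\mathbb E[y_i],\qquad g_i(y)=\mathbb E[p_i]-v-y+T\,\mathbb E[(y_i-y)^+],\qquad g_i=g_i(0).$$
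The function $g_i(\cdot)$ is decreasing. For an ordering $\prec$ of the risky arms, put
$$C_{ij}=e_j+\mathbb E[g_j-g_j(y_i)^+],\qquad \operatorname{cost}(\prec)=\sum_{i\prec j}C_{ij}.$$

Generate each risky arm from three independent objects: a success flag, a mean to use on success, and a mean with a reward sequence to use on failure. The *blank run* of a policy $\mathcal P$ is the run in which every risky arm uses its failure data. Let $\prec_{\mathcal P}$ order the risky arms by their first plays in this run, with unplayed arms appended by label. This ordering is independent of the flags and the success means.

Finally, in the actual run, let $H(\mathcal P)=\sum_i\mathbb E[N_i(p_i-v)^+;\ i\text{ fails}]$.

**Lemma A.1.** *Suppose $0<\eta\le1$, $\sum_i\pi_i\le\eta$, and $ne_j\le\eta g_j$ for all $j$. Then*
$$V(\mathcal P^*)-V(\mathcal P)\ge\mathbb E[\operatorname{cost}(\prec_{\mathcal P})]-\min_\prec\operatorname{cost}(\prec)-H(\mathcal P)-2\eta^2\sum_jg_j-1 .$$

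*Proof.* Let $i_t$ be the arm played at time $t$. Let $Z_t$ be the largest $y_i$ seen before time $t$, or $0$ if there is none. Summation by parts gives
$$\sum_{t=1}^T(p_{i_t}-v)=\sum_{t=1}^T\big[p_{i_t}-v-Z_t+(T-t)(Z_{t+1}-Z_t)\big].$$
If step $t$ is the first play of risky arm $j$ and $Z_t=y$, the bracket has conditional expectation
$$g_j(y)-t\,\mathbb E[(y_j-y)^+]. \tag{7}$$
All other steps together contribute at most $H(\mathcal P)$ in expectation. Write $\Phi=Tv+\sum_j(g_j-e_j)$, and let $r_j$ be the position of $j$ in the ordering under discussion.

*Upper bound on $V(\mathcal P)$.* Use the ordering $\prec_{\mathcal P}$. Suppose no predecessor of $j$ succeeds. Then $j$ is either never played or first played at a time $t\ge r_j$ with $Z_t=0$. Its contribution (7) is at most $g_j-r_je_j$, which is nonnegative.

Otherwise, $j$ can be played only after its first successful predecessor $i$, and it contributes at most $g_j(y_i)^+$.

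Given the ordering, put $s=\sum_{i\prec j}\pi_i\le\eta$. The first case has probability between $1-s$ and $1-s+s^2$. So the expected contribution of $j$ is at most
$$(1-s+s^2)g_j-(1-s)r_je_j+\sum_{i\prec j}\mathbb E[g_j(y_i)^+;\ i\text{ succeeds}]\le g_j-e_j-\sum_{i\prec j}C_{ij}+2\eta^2g_j .$$
Hence $V(\mathcal P)\le\Phi-\mathbb E[\operatorname{cost}(\prec_{\mathcal P})]+H(\mathcal P)+2\eta^2\sum_jg_j$.

*Lower bound on $V(\mathcal P^*)$.* Pass through the arms in a cheapest order, playing $j$ once if $g_j(Z)>0$ for the current value of $Z$. Then play the best success found, or the safe arm if there is none. This last phase contributes at least $-1$.

When $j$ is considered, $Z$ is zero or equals $y_i$ for some $i\prec j$. So $j$ contributes at least
$$g_j(Z)^+-r_je_j\ge g_j-\sum_{i\prec j}\big(g_j-g_j(y_i)^+\big)-r_je_j .$$
Taking expectations gives $V(\mathcal P^*)\ge\Phi-\min_\prec\operatorname{cost}(\prec)-1$. ∎

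**A family of priors.** Each risky prior below has parameters $(\pi,\sigma,w)$ with $\log(1/\pi)\sim L$. Put $\ell=v+w-\sigma\log(1/\pi)$. The mean has density $\sigma^{-1}e^{-(x-\ell)/\sigma}$ on $[\ell,v+w]$, and these outcomes are the failures. The successes carry the remaining mass $\pi$, above $v+w$.

Such a prior is IHR if its hazard rate above $v+w$ is non-decreasing and at least $1/\sigma$. Direct integration gives
$$g=(T+1)e+(1-\pi)w-\sigma\big(\log(1/\pi)-1+\pi\big). \tag{8}$$
All the supports used below lie in $(0,1)$ for large $T$.

## B Tightness for Index Policies

*Proof of Theorem 1.3.* We construct three types of arms whose preferred orders form a cycle. Let $K=\log L$ and $\omega=K/L^2$.

* **Type $a$** has $\pi=4L/T$ and $w=0$. On success, $y$ is uniform on $[0,1/(8L)]$, so $Te=1/4$. Choose $\sigma$ so that $g=K/L$. By (8), $\sigma\sim1/(4L)$. Put $\zeta_a=1/4$.
* **Types $b$ and $c$** have $\pi=\lambda L/(KT)$, $w=\omega$, and $\sigma=\lambda(1-\zeta)/L^2$. On success, $y$ is uniform on $[\omega,\omega+\sigma]$. The constants are $(\lambda_b,\zeta_b)=(8,131/512)$ and $(\lambda_c,\zeta_c)=(32,130/512)$. By (8), $g\sim\lambda\zeta/L$.

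All three priors are IHR, and each satisfies $g\sim\zeta T\pi\omega$. For each type, a success has $y\ge\omega$ with probability $1-o(1)$. It follows that $g(\omega)\le(\zeta-1+o(1))T\pi\omega<0$. Thus $C_{xx'}=e_{x'}+(1-o(1))\pi_xg_{x'}$ for any types $x,x'$.

For distinct types, $C_{xx'}/(\pi_x\pi_{x'}T\omega)$ therefore tends to $\zeta_{x'}$ if $x'\ne a$, and to $\zeta_a+1/(16\lambda_x)$ if $x'=a$. Multiplied by 512, the limits are as follows.

| Pair $(x,x')$ | $x$ before $x'$ | $x'$ before $x$ |
|---|---|---|
| $(a,b)$ | 131 | 132 |
| $(b,c)$ | 130 | 131 |
| $(c,a)$ | 129 | 130 |

Fix an index policy $\mathcal P$. In some row, an unplayed arm of type $x'$ has index at least that of an unplayed arm of type $x$. Let $\delta=2^{-13}$. Take $\lfloor\delta/\pi_x\rfloor$ arms of type $x$ and $\lfloor\delta/\pi_{x'}\rfloor$ arms of type $x'$, giving the latter smaller labels. Then $\prec_{\mathcal P}$ puts all arms of type $x'$ first. Its cost exceeds the minimum by at least $(1/512-o(1))\delta^2T\omega$.

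We have $n\le\delta TK/(4L)$, so Lemma A.1 applies with $\eta=2\delta$. Also $\sum_jg_j\le\delta T\omega$. Hence
$$V(\mathcal P^*)-V(\mathcal P)\ge(1/1024-o(1))\,\delta^2T\omega-H(\mathcal P).$$

It remains to show that $H(\mathcal P)=o(T\omega)$. Only types $b$ and $c$ contribute. For such an arm, a failure has $p_i-v\le\omega$, and
$$\Pr[p_i>v]=\pi_ie^{\omega/\sigma}\le\pi_iL^{1/4}.$$

Its failure means all lie within $O(1/L)$ of $1/2$. Let $J=\lceil L^2\rceil$. For two failure means $p,p'$, the likelihood ratio of $J$ rewards has second moment
$$\left(1+\frac{(p-p')^2}{p'(1-p')}\right)^J=O(1)$$
under $p'$. The event $N_i>J$ depends on arm $i$ only through those rewards. By Cauchy–Schwarz,
$$\Pr[N_i>J\mid p_i=p]^2=O\big(\Pr[N_i>J\mid p_i=p']\big).$$
Put $\alpha_i=\Pr[N_i>J]$. Averaging over the failure means $p'$, which have total probability at least $1/2$, gives $\Pr[N_i>J\mid p_i=p]=O(\sqrt{\alpha_i})$.

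Now $\sum_i\alpha_i\le T/J$ and $\sum_i\pi_i^2=O(L/T)$. A second application of Cauchy–Schwarz yields
$$H(\mathcal P)\le\omega L^{1/4}\sum_i\pi_i\big(J+O(T\sqrt{\alpha_i})\big)=O(T\omega L^{-1/4}).$$
The computational regret is therefore $\Omega(\omega)$. ∎

## C Proofs from Section 4

**Proof of Theorem 4.1.** Take the safe arm and $n=\lfloor T/(8L)\rfloor$ other arms. Their means follow the family of Appendix A with $\pi=4L/T$, $w=0$, and $\sigma=1/(6L)$, and the top mass is uniform on $[v,v+1/(8L)]$. This law is IHR. Moreover, $p\to1/3$ in probability and $T\,\mathbb E[(p-v)^+]=1/4$.

We change the rewards as follows. The prior of arm $i$ specifies a bit $s_i$, and the arm's *tag* is $s_i\oplus\mathbf 1_{p_i>v}$. The rewards have mean $p_i$. They lie in $\{0,1\}$ if the tag is 0, and in $\{1/T,1-1/T\}$ if it is 1. The laws $Q_i$ do not depend on $s$.

A policy that knows $s$ learns from one play whether $p_i>v$. It can try the arms in turn and keep the first such arm, using the safe arm if there is none. Since $(1-\pi)^n\ge1/2$, it earns at least
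$$Tv+\tfrac n2\big(\tfrac14-\tfrac16-o(1)\big)-1=Tv+\Omega(T/L).$$

Now take a policy that is not told $s$, and draw $s$ uniformly. The tags are then independent of the means. Fix the tags, the policy's random bits, and all arms but one. For the remaining arm, played $N$ times,
$$N(p-v)\le\mathbf 1_{N\ge1}(p-v)+\mathbf 1_{N\ge2}\,\xi,\qquad\text{where }\xi=p-v+T(p-v)^+ .$$
The event $N\ge1$ is now fixed, and $N\ge2$ depends only on whether the first reward is high or low. We have
$$\mathbb E[\xi;\text{high}]\to\tfrac18-\tfrac1{18},\qquad \mathbb E[\xi;\text{low}]\to\tfrac18-\tfrac19 .$$
Both limits are positive, and their sum is $1/12$. Therefore
$$\mathbb E[N(p-v)]\le\mathbf 1_{N\ge1}\big(-\tfrac16+\tfrac1{12}+o(1)\big)\le0.$$
Summing over the arms, the policy earns at most $Tv$ on average over $s$, and hence for some $s$. ∎

**Proof of Theorem 4.2.** We build a screening instance with one type for each vertex $a\in\{1,\dots,k\}$. The arcs are encoded in small perturbations of the tails.

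*Perturbations.* Let
$$f(u)=4-32u,\qquad u_a=\frac{k+a}{1000kL},\qquad d=\frac1{1000k^2L}.$$
Let $\psi$ be the second derivative of $x^5(1-x)^5$ on $[0,1]$, extended by zero and scaled by a positive constant so that $|\psi|,|\psi'|,|\psi''|\le1$. It is $C^2$, and its integral against any affine function is zero.

Divide each interval $[u_a,u_{a+1}]$ into $k$ cells of length $d$. For $a<b$, put $\psi_{ab}(u)=d^2\psi((u-t_{ab})/d)$, where $t_{ab}$ is the left endpoint of the $b$-th cell of $[u_a,u_{a+1}]$. Different pairs use different cells. With $s_{ab}=\mathbf 1_{b\to a}-\mathbf 1_{a\to b}$, define on $[0,u_k]$
$$f_a=f+\sum_{b>a}\psi_{ab}+\sum_{b<a}s_{ba}\psi_{ba}.$$
On this interval $2\le f_a\le5$, $f_a'\le-31$, and $|f_a''|\le1$. So $f_a$ is decreasing and log-concave there.

Beyond $u_k$, let $f_a$ decrease linearly to zero and then stay zero. Choose the slope so that its total integral is
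$$c_a=\frac14-\int_0^{u_a}(f+Lf^2)\,du\in[0.21,\,0.25).$$
Since $c_a<1/4=\int_0^{1/8}f$, this slope is steeper than $-32$. Log-concavity is thus preserved.

*Priors.* Type $a$ has $\pi=4L/T$, $w=0$, and
$$\Pr[y_a>y]=S_a(y)=\frac LTf_a(Ly)\qquad(y\ge0).$$
Then $Te_a=c_a$ and $-g_a'(y)=1+TS_a(y)$. Use (8) to choose $\sigma$ so that $g_a(u_a/L)=0$, that is,
$$g_a=\frac{u_a}L+\int_0^{u_a}f\,du=\Theta(1/L).$$
This gives $\sigma=(c_a+o(1))/L\ge1/(8L)$. The hazard rate just above $v$ is $8L$, so the prior is IHR. All failures have $p\le v$, so $H(\mathcal P)=0$.

*Costs.* By the definition of $C_{ab}$,
$$TC_{ab}=c_b+T\int_0^{u_b/L}S_a(1+TS_b)\,dy=c_b+\int_0^{u_b}(f_a+Lf_af_b)\,du .$$
The perturbations integrate to zero against $1$ and $f$. Hence
$$TC_{ab}=\frac14+L\int_0^{u_b}(f_a-f)(f_b-f)\,du .$$
For $a<b$, the integrand is $s_{ab}\psi_{ab}^2$, which is supported in $[u_a,u_b]$. Therefore
$$C_{ab}-C_{ba}=\rho\,s_{ab},\qquad \rho=\frac{Ld^5}T\int\psi^2=\Theta\!\left(\frac1{Tk^{10}L^4}\right).$$
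Equivalently, $C_{ab}-\rho\mathbf 1_{b\to a}$ is symmetric in $a$ and $b$.

Take $M=\lfloor\delta T/L\rfloor$ arms of each type, where $\delta=k^{-13}L^{-5}$. Given an ordering $\prec$ of the arms, choose one arm of each type independently and uniformly. This orders the vertices. Let $\beta(\prec)$ be the expected number of backward arcs. By the symmetry above,
$$\operatorname{cost}(\prec)=\text{constant}+\rho M^2\beta(\prec),\qquad \rho M^2=\Theta(Tk^{-36}L^{-16}).$$
The minimum of $\beta$ is the optimum $\beta^*$ of the digraph, attained by listing the types in an optimal order.

*Decoding.* We have $g_a\ge3/(1000L)$, so Lemma A.1 applies with $\eta=100k\delta$. Its error terms satisfy
$$2\eta^2\sum_jg_j+1=O(k^3\delta^3T/L^2)+1=O(Tk^{-36}L^{-17}).$$
A policy with regret at most $k^{-36}L^{-17}$ therefore has $\mathbb E[\beta(\prec_{\mathcal P})]\le\beta^*+O(1/L)$. The number of backward arcs is an integer and is at least $\beta^*$. So the sampled vertex ordering is optimal with probability $1-O(1/L)$.

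To sample $\prec_{\mathcal P}$, simulate the blank run. It involves only Bernoulli rewards, with means drawn from uniform or truncated exponential laws. Sampling these means to accuracy $T^{-2}$ takes polynomial time and changes the law of the run by $O(1/T)$ in total variation. The success probability is thus at least $1/3$ for large $T$. ∎
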